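# SpanMS: Dynamic Margin Selection with a Dimension-Free Number of Selections on Separable Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic data selection alternates between choosing a small subset of the training pool and training on it. Each selection scores the pool, so the scheme saves work only if few selections are needed. We study this number for linear classifiers on separable data drawn from a mixture of $r$ log-concave clusters in $\mathbb R^d$. We give a scheme, SpanMS, that trains on subsets of size $O(rd+r^2\log^2 n)$ from a pool of $n$ examples. After $O(r\log^2 n)$ selections it returns one linear classifier with test error $O(r^2d\log^3 n/n)$, with probability $0.9$. The number of selections depends on neither the dimension nor the margin, and it falls to $O(r)$ when the subsets are larger by a fixed power of $n$. Conversely, every scheme that selects $m\ge\min\{r,d\}$ examples at a time by per-example scores, from a pool of size at most $2^m$, needs $\Omega(\min\{r,d\}/\log^2 m)$ selections to guarantee a certain inverse-polynomial error in $m$. The upper bound rests on a fixed-point argument showing that, on log-concave mixtures, a nearly unanimous vote of linear classifiers can be replaced by an average of their weights.

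## 1 Introduction

A classifier is often determined by a small part of its training data. Data selection tries to find that part without paying for training on the rest. The difficulty is that which examples matter depends on the classifier, which is not yet known.

A method must choose a ***selection strategy***, which scores examples, and a ***training scheme***, which decides when the scores are refreshed. Static schemes score once with a pilot model, and online schemes score at every step. DynaMS (Wang et al., 2023) lies between them: it keeps the examples of smallest margin and reselects only 11 to 19 times in a run. Its authors ask how to generalize as well as full-data training, and how the training scheme affects the outcome. In their CIFAR-10 experiment, selecting at every step brings no further gain. Their analysis treats a single Gaussian and does not say how many selections are needed.

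General theory does not explain why so few should suffice. Boosting uses $O(\log n)$ selections but outputs a vote of many models. For a single linear classifier, Clarkson's algorithm uses $O(d\log n)$ selections, and first-order methods use a number polynomial in the inverse margin. Dimension-free bounds are known when the whole feature distribution is one log-concave measure (Balcan & Long, 2013). That assumption excludes data with separated classes or subpopulations.

We show that, for separable log-concave mixtures, the number of selections is governed by the number of clusters. The clusters may have arbitrary weights, means and covariances, and may be arbitrarily close to the decision boundary. The learner needs only an upper bound on their number. Throughout, the features are fixed and the classifier is linear.

Our contributions are the following.

- **An averaging theorem.** Suppose that, outside a set of probability $\beta$, at most a $1/(11r)$ fraction of some linear classifiers fail at any point. On a mixture of $r$ log-concave clusters, some convex combination of their weights then fails with probability at most $2e\beta$ (Theorem 1).
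- **A dimension-free number of selections.** On separable mixtures, SpanMS comes within a factor $r^2\operatorname{polylog}n$ of the full-data error rate $d/n$, using $O(r\log^2 n)$ selections (Theorem 2).
- **A nearly matching lower bound.** For polynomial subset sizes and a sufficiently small inverse-polynomial error, score-based selection needs $\min\{r,d\}$ selections up to a squared logarithm (Theorem 3 and Corollary 2).

## 2 Methodology

SpanMS first produces a short list of checkpoints by dynamic selection. It then continues to select and train inside their span. The procedures are given in Appendix A.

### 2.1 Selection with Classification Margin

We represent an example $(x,y)$, $y\in\{\pm1\}$, by $z=yx\in\mathbb R^d$. Its margin under $w$ is $w\cdot z$. If $P$ is the law of $z$, the test error is $\operatorname{err}(w)=P(w\cdot z\le0)$. A bias can be included as a constant coordinate. The pool $z_1,\dots,z_n$ is drawn independently from $P$.

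We call $P$ an **$r$-cluster distribution** if it is a mixture of at most $r$ log-concave probability measures. Measures supported on affine subspaces, including points, are allowed. We call $P$ **separable** if some $w^*$ has error zero. Two separable log-concave classes give $r=2$. A mixture of $s$ nondegenerate Gaussians labeled by a hyperplane gives $r\le 2s$.

In a **selection of size $m$**, the learner names score functions and assigns them quotas that sum to at most $m$. For each score, it receives its quota of highest-scoring pool examples, with ties broken by index. A score is any function of an example's index, features and label. It may be randomized and may depend on everything received earlier. The learner sees only the examples it receives.

The class-wise smallest-margin rule of DynaMS is a selection in this sense. So is drawing $m$ examples independently with probabilities proportional to $\omega(z_i)$: use $m$ scores, each equal to $\ln\omega(z_i)$ plus independent Gumbel noise.

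Training is by the hard-margin support vector machine. For a subspace $V$ and a finite sample $S$, let

$$\operatorname{SVM}_V(S)=\arg\min\{\|w\|_2:\ w\in V,\ \ w\cdot z\ge1\text{ for all }z\in S\}.$$

We omit $V$ when $V=\mathbb R^d$, and say that $w$ **violates** $z$ if $w\cdot z<1$.

### 2.2 Dynamic Selection

Fix an integer $M\ge3$, which trades subset size against the number of selections, and put

$$L=\left\lceil\frac{\ln(100n)}{\ln M}\right\rceil,\qquad T=22rL. \tag{1}$$

In each round, we sample an example with probability proportional to $M^c$, where $c$ is the number of earlier checkpoints that violated it. We then train on the sample. This is Clarkson's reweighting rule, but we stop after $T$ rounds, possibly long before it converges.

At that point no individual checkpoint need be accurate. However, with high probability each example is violated by at most $2L$ of them. The next theorem turns this into a statement about one model.

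**Theorem 1.** *Let $P$ be an $r$-cluster distribution, let $w_1,\dots,w_T\in\mathbb R^d$ be arbitrary, and put $N(z)=\#\{t:w_t\cdot z<1\}$. If $k\ge0$ and $T>4erk$, then some convex combination $u$ of $w_1,\dots,w_T$ satisfies*

$$P(u\cdot z<1)\le 2e\,P(N(z)>k). \tag{2}$$

The proof is in Appendix B. Uniform averaging does not suffice, because one checkpoint may have very large scores on one cluster. We obtain the weights from a fixed-point theorem. Each cluster can blame its violations on only $O(k)$ checkpoints. If every average failed, there would be one average at which all the checkpoints are blamed at once.

The factor $r$ is necessary. Let $P$ be uniform on the basis vectors $e_1,\dots,e_r$. Let $w_t$ have coordinate $-r$ in position $t$ and $1$ elsewhere, for $t=1,\dots,r$. Each point is violated by exactly one model, yet every convex combination misclassifies a point.

### 2.3 The Checkpoint Span as a Proxy

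Theorem 1 places a good classifier in $V=\operatorname{span}(w_1,\dots,w_T)$. The second phase runs the same selection rule inside $V$, on a held-out block of the pool. The block is small enough that it is unlikely to contain any violation of $u$, so it is separable within $V$.

The scores $(w_1\cdot z,\dots,w_T\cdot z)$ serve as a proxy for the features. Once they are cached, the margin of any model in $V$ costs $O(T)$ operations. Only $T$ scoring passes therefore read the $d$-dimensional features.

**Generalization Analysis.**

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $P$ be a separable $r$-cluster distribution on $\mathbb R^d$, let $n\ge3$, and define $L,T$ by (1). SpanMS makes at most $88rL^2$ selections, each of size at most $M\max\{22rd,\,2T^2\}$, and solves one SVM per selection. With probability at least $0.9$, its output $\hat w$ satisfies*

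$$\|\hat w\|_2\le\|\operatorname{SVM}(z_1,\dots,z_n)\|_2,\qquad \operatorname{err}(\hat w)\le P(\hat w\cdot z<1)\le C_0\,\frac{r^2L^2\,d\ln n}{n}. \tag{3}$$

The proof is in Appendix C. The first inequality says that $\hat w$ attains the geometric margin of the full-data SVM outside a set of the stated probability. For comparison, the full-data SVM has expected error at most $d/(n+1)$. This order cannot be improved even for Gaussian features (Long, 1995).

Two choices of $M$ are useful.

- With $M=3$, SpanMS makes $O(r\log^2n)$ selections and trains on $O(r^2d\log n+r^3\log^4n)$ examples in total.
- With $M$ a fixed positive power of $n$, it makes $O(r)$ selections and has error $O(r^2d\log n/n)$.

The result extends to a multiclass head.

**Corollary 1.** *Suppose there are $C$ classes, and the data are a mixture of $r$ components, each with one label and log-concave features. Suppose some $W^*$ satisfies $(W^*_y-W^*_c)\cdot x>0$ almost surely for all $c\ne y$. Then $O(rCL^2)$ selections of size $O(MC^2(rd+r^2L^2))$ give, with probability at least $0.9$, a linear head of error $O(r^2C^4L^2d\ln n/n)$.*

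### 2.4 The Necessity of Reselection

No choice of scores removes the dependence on $r$.

**Theorem 3.** *Let $m\ge\max\{2,\min\{r,d\}\}$ and $n\le2^m$. Put*

$$\ell=\lceil48\ln m\rceil,\qquad K=\left\lfloor\frac{\min\{r,d\}}{5\ell^2}\right\rfloor .$$

*For every learner that makes fewer than $K$ selections of size $m$ and outputs a linear classifier, there is a separable $r$-cluster distribution on $\mathbb R^d$ on which its error exceeds $m^{-135}$ with probability at least $0.9$.*

*This remains true if each selection also reports the pool sums of $m$ integer-valued per-example statistics, chosen by the learner and bounded by $2^m$ in absolute value.*

The proof is in Appendix D, and the constants are not optimized. The extra statistics can encode the training loss or, when $d\le m$, a bounded full-batch gradient at finite precision. The hard distribution is a chain of groups of clusters. Each group has many rare regions, and the region that matters is determined by the preceding group.

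**Corollary 2.** *Fix an integer $A\ge135$. Let $m$ be sufficiently large in terms of $A$, let $r,d\le m^{1/3}$, and let $n=m^{A+2}$. Let $K^*$ be the least number of selections of size $m$ with which a learner can output a linear classifier of error at most $m^{-A}$, with probability $0.9$, on every separable $r$-cluster distribution. Then*

$$\left\lfloor\frac{\min\{r,d\}}{5\lceil48\ln m\rceil^2}\right\rfloor\le K^*\le O\big(A^2\min\{r,d\}\big).$$

Thus a static scheme whose pilot is trained on a bounded number of subsets already fails with $O(\log^2m)$ clusters. On the other hand, with a bounded number of clusters, a bounded number of selections reaches any fixed polynomial accuracy throughout this range of dimensions.

## 3 Related Work

**Selection Strategy.** Sorscher et al. (2022) analyze static margin pruning for a Gaussian teacher–student model, and Wang et al. (2023) iterate their equations. Cui & Lu (2026) derive asymptotics for training twice on the same pool. Margin-based active learning (Balcan et al., 2007; Balcan & Long, 2013) uses $O(\log(1/\varepsilon))$ rounds for one centered log-concave feature distribution and a hyperplane through the origin. In that setting it has better logarithmic factors than Theorem 2 and needs no labels for scoring. Zheng (2026) uses the geometry of log-concave caps to learn affine halfspaces under label noise, again with a single log-concave marginal.

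**Training Schemes.** Our sampling rule and the analysis of our second phase are due to Clarkson (1995). Balcázar et al. (2001) applied his method to SVMs. Assadi et al. (2019) obtained the trade-off through $M$ and, following Chan & Chen (2007), proved round lower bounds in dimension two. Margin-dependent query bounds are studied by Karmarkar et al. (2026). To our knowledge, no earlier bound for a single linear classifier on log-concave mixtures is independent of both dimension and margin.

Table 1: Number of selections on separable data. The error guarantees and subset sizes differ, as described in the text.

| Scheme | Data | Output | Selections |
|---|---|---|---|
| Boosting (Freund, 1995) | arbitrary | vote | $O(\log n)$ |
| Clarkson; Assadi et al. | arbitrary | linear | $O(dL)$ |
| Balcan & Long | one centered log-concave marginal | linear | $O(\log(1/\varepsilon))$ |
| SpanMS | $r$ clusters | linear | $O(rL^2)$ |
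| Lower bound | $r$ clusters | linear | $\Omega(\min\{r,d\}/\log^2m)$ |

**Votes and Averages.** On arbitrary data, Helly's theorem replaces a vote by a halfspace when the dissenting fraction is of order $1/d$. This principle appears in Kane et al. (2019) and in the projection number of Bousquet et al. (2020). Theorem 1 replaces $d$ by $r$, at the price of a constant factor in the exceptional probability. Applying Grünbaum's inequality inside a cap is familiar from the theory of floating bodies (Huang et al., 2019). Our lower bound uses the pointer-chasing argument of Nisan & Wigderson (1993) and the linearization of products of McCormick (1976).

## 4 Conclusion

For linear classifiers on separable log-concave mixtures, the number of selections can be bounded in terms of the number of clusters, independently of dimension and margin. The linear dependence on that number is necessary up to logarithms when $r\le d$.

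Several limits remain. SpanMS uses the margins of all earlier checkpoints, so Theorem 2 is not a guarantee for the current-model rule of DynaMS. We do not treat label noise or changing features. We do not know whether the factor $r^2$ in the error or the factor $L^2$ in the number of selections is necessary. Finally, our hard distributions contain point masses and have margin exponentially small in $K$.

# Appendix

## A Algorithm Procedure

**Algorithm 1: Reselect$(I,V,m,K)$**

*Input:* pool indices $I$, subspace $V$, subset size $m$, number of rounds $K$.

1. Set $c_i=0$ for all $i\in I$.
2. For $t=1,\dots,K$:
   - Draw $m$ indices independently from $I$, with probabilities proportional to $M^{c_i}$.
   - Let $w_t$ be $\operatorname{SVM}_V$ of the drawn examples.
   - Increase $c_i$ by one for every $i\in I$ with $w_t\cdot z_i<1$.
3. Return $w_1,\dots,w_K$.

The count $c_i$ is a function of $z_i$ and the earlier checkpoints. Each round is therefore one selection in the sense of Section 2.1.

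**Algorithm 2: SpanMS**

1. Set $\beta=8dT\ln n/n$. If $600\beta>1$, return $0$.
2. Let $I_1$ be the first $\lceil n/2\rceil$ indices and $I_2$ the next $n_2=\lfloor1/(600\beta)\rfloor$ indices.
3. Run Reselect$(I_1,\mathbb R^d,22rMd,T)$, and let $V$ be the span of its outputs.
4. Run Reselect$(I_2,V,2MT^2,2TL+1)$ and return an output of largest norm. If some SVM is infeasible, return $0$.

## B Proof for Theorem 1

We use three classical facts.

**(F1)** Affine images of a log-concave measure are log-concave, as are its restrictions to closed convex sets of positive mass. A log-concave probability measure has a finite mean. On the line, it is a point mass or has a density (Borell, 1975).

**(F2)** A real log-concave random variable satisfies $\Pr(X\le\mathbb EX)\ge1/e$. This is Grünbaum's inequality; see Lovász & Vempala (2007).

**(F3)** Let $(F_t)_{t\in G}$ be closed subsets of the probability simplex $\Delta(G)$ on a nonempty finite set $G$. If every $\lambda\in\Delta(G)$ belongs to some $F_t$ with $\lambda_t>0$, then $\bigcap_tF_t\ne\emptyset$ (Knaster et al., 1929).

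*Proof of Theorem 1.* Write $P=\sum_{a=1}^rP_a$, where each $P_a$ is a multiple of a log-concave probability measure. Fix $\xi\in(0,1)$ and define

$$U=\{z:N(z)>k\},\qquad\theta_a=2eP_a(U)+\xi/r,$$

$$w_\lambda=\sum_t\lambda_tw_t,\qquad E_\lambda=\{z:w_\lambda\cdot z\le1-\xi\},\qquad E_t=\{z:w_t\cdot z\le1-\xi\}.$$

For a measurable set $E$, say that $t$ is *responsible for* $(a,E)$ if

$$P_a(E)\ge\theta_a\quad\text{and}\quad P_a(E\cap E_t)\ge P_a(E)/e.$$

**Step 1: at most $2ek$ indices are responsible for any pair $(a,E)$.** If $t$ is responsible, then $P_a(U)\le P_a(E)/(2e)$. Hence

$$P_a\big((E\setminus U)\cap E_t\big)\ge\frac{P_a(E)}{2e}>0.$$

Every point outside $U$ lies in at most $k$ of the sets $E_t$. The left sides therefore sum over $t$ to at most $kP_a(E)$, which proves the claim.

**Step 2: continuity.** Call $a$ *active* if $P_a(\mathbb R^d)\ge\theta_a$. Delete every index that is responsible for $(a,\mathbb R^d)$ for some $a$. By Step 1, the remaining set $G$ satisfies

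$$|G|\ge T-2ekr>2ekr. \tag{4}$$

Let $a$ be active, and let $\mu_a$ be the mean of the normalized measure $P_a$. Every $t\in G$ has $w_t\cdot\mu_a>1-\xi$, since otherwise (F2) would make it responsible for $(a,\mathbb R^d)$. Thus $w_\lambda\cdot\mu_a>1-\xi$ for all $\lambda\in\Delta(G)$.

By (F1), the law of $w_\lambda\cdot z$ under $P_a$ has no atom at $1-\xi$. Dominated convergence now shows that $P_a(E_\lambda)$ and $P_a(E_\lambda\cap E_t)$ are continuous on $\Delta(G)$. Consequently, the sets

$$F_t=\{\lambda\in\Delta(G):\ t\text{ is responsible for }(a,E_\lambda)\text{ for some active }a\}$$

are closed.

**Step 3: the fixed point.** Suppose that every $\lambda\in\Delta(G)$ has a cluster $a$ with $P_a(E_\lambda)\ge\theta_a$. Such a cluster is active. The normalized restriction of $P_a$ to $E_\lambda$ is log-concave, and its mean $\mu$ satisfies

$$\sum_t\lambda_t\,w_t\cdot\mu\le1-\xi .$$

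Some $t$ with $\lambda_t>0$ therefore has $w_t\cdot\mu\le1-\xi$. Applying (F2) to the restriction gives $P_a(E_\lambda\cap E_t)\ge P_a(E_\lambda)/e$, so $\lambda\in F_t$.

By (F3), some $\lambda$ lies in every $F_t$. Every $t\in G$ is then responsible for one of the $r$ pairs $(a,E_\lambda)$. Step 1 gives $|G|\le2ekr$, contradicting (4). Hence some $\lambda(\xi)$ satisfies

$$P(E_{\lambda(\xi)})\le\sum_a\theta_a=2eP(U)+\xi.$$

**Step 4: the limit.** Choose $\xi\to0$ along a sequence on which $w_{\lambda(\xi)}$ converges to a convex combination $u$. Every $z$ with $u\cdot z<1$ eventually belongs to $E_{\lambda(\xi)}$. Fatou's lemma gives (2). ∎

## C Proof for Theorem 2

The two lemmas below are standard (Clarkson, 1995; Gärtner & Welzl, 2001). We include their proofs to fix the constants.

Suppose $\dim V\le D$ and $\operatorname{SVM}_V(S)$ exists. By the optimality conditions, it is a nonnegative combination of the projections onto $V$ of examples with margin exactly one. By the conic Carathéodory theorem, at most $D$ of them are needed. These examples form a **basis** $B\subseteq S$, meaning that $|B|\le D$ and $\operatorname{SVM}_V(B)=\operatorname{SVM}_V(S)$.

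**Lemma 1.** *Let $\dim V\le D$, and suppose some vector in $V$ has positive margin $\nu$-almost surely. If $S$ consists of $m$ independent draws from $\nu$, then*

$$\mathbb E\,\nu\big(\operatorname{SVM}_V(S)\cdot z<1\big)\le\frac{D}{m+1}.$$

*Proof.* Draw $m+1$ examples and fix a basis. Deleting an example outside the basis leaves the solution unchanged. At most $D$ examples are therefore violated by their own leave-one-out solutions. The claim follows by exchangeability. ∎

**Lemma 2.** *Let $\dim V\le D$, and suppose $\bar w=\operatorname{SVM}_V((z_i)_{i\in I})$ exists. With probability at least $0.99$, the final counts of Reselect$(I,V,m,K)$ satisfy*

$$c_i\le L+KMD/m\qquad\text{for all }i\in I. \tag{5}$$

*If also $m\ge2MD^2$ and $K=2DL+1$, then on this event every output of largest norm equals $\bar w$.*

*Proof.* Apply Lemma 1 to the current sampling distribution. In conditional expectation, each round multiplies $\sum_iM^{c_i}$ by at most $1+MD/m$. By Markov's inequality, with probability at least $0.99$ the final sum is at most $100n\exp(KMD/m)$. Taking logarithms and using $\ln M\ge1$ gives (5).

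For the second claim, let $B$ be a basis for $\bar w$. Every output has norm at most $\|\bar w\|_2$. By uniqueness of the minimizer, an output equals $\bar w$ if it violates no element of $B$, or if its norm equals $\|\bar w\|_2$.

Suppose no output equals $\bar w$. Then every round violates an element of $B$, so some count is at least $K/D$. Now (5) gives $K/D\le L+K/(2D)$, that is, $K\le2DL$. This is a contradiction. ∎

*Proof of Theorem 2.* The number of selections is at most $T+2TL+1\le88rL^2$, and the subset sizes are as stated. If $600\beta>1$, then (3) is trivial for large $C_0$. Assume $600\beta\le1$. Then $dT\le n/4$ and $1\le n_2\le\lfloor n/2\rfloor$.

**The checkpoints agree on the pool.** Let $w_1,\dots,w_T$ be the outputs of the first phase, and define $N$ as in Theorem 1. By Lemma 2, with probability at least $0.99$,

$$N(z_i)\le L+\frac{T}{22r}=2L\qquad\text{for all }i\in I_1. \tag{6}$$

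**They agree on new examples.** We use the compression argument of Littlestone & Warmuth (1986). Each checkpoint is the SVM of at most $d$ examples indexed in $I_1$. There are at most $n^{dT}$ ways to list these indices for all the checkpoints.

Fix a list and condition on the listed examples. This fixes the set $\{N>2L\}$, and at least $n/4$ examples in $I_1$ remain independent of it. If the set has probability greater than $\beta$, they all avoid it with probability at most $e^{-\beta n/4}=n^{-2dT}$.

By a union bound, except with probability $n^{-dT}\le0.01$, (6) implies $P(N>2L)\le\beta$.

**Their span contains a good model.** Since $T=22rL>4er\cdot2L$, Theorem 1 gives a convex combination $u\in V$ with

$$P(u\cdot z<1)\le6\beta,\qquad\|u\|_2\le\max_t\|w_t\|_2\le\|\operatorname{SVM}(z_1,\dots,z_n)\|_2.$$

The last inequality holds because every checkpoint is trained on a subset of the pool.

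**The second phase finds a good model.** Condition on the first phase, and put $H=\{z:u\cdot z\ge1\}$. The examples in $I_2$ all lie in $H$ with probability at least $1-6\beta n_2\ge0.99$.

Conditioned on this event, they are independent draws from $P(\cdot\mid H)$. Their solution $\bar w=\operatorname{SVM}_V((z_i)_{i\in I_2})$ exists and has norm at most $\|u\|_2$. Lemma 1 with $D=T$ and Markov's inequality show that, with probability at least $0.99$,

$$P(\bar w\cdot z<1)\le6\beta+\frac{100T}{n_2+1}\le6\beta+60000\,T\beta=O\!\left(\frac{r^2L^2d\ln n}{n}\right).$$

By Lemma 2 with $D=T$, the algorithm returns $\bar w$ with probability at least $0.99$. The five failure probabilities sum to at most $0.05$. ∎

## D Proof for Theorem 3

We may assume $K\ge1$. Then $\ell\ge34$ and $m\ge5\ell^2\ge5780$. We encode a chain of $K$ random functions in a mixture, show that an accurate classifier reveals the end of the chain, and show that fewer than $K$ selections cannot reveal it.

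### D.1 The Distribution

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most an $e^{-\ell/8}$ fraction of $\{\pm1\}^\ell$. A greedy choice therefore gives a code $\mathcal C\subseteq\{\pm1\}^\ell$ with minimum distance at least $\ell/4$ and size

$$q=\lceil e^{\ell/8}\rceil\ge m^6.$$

For $\sigma\in\mathcal C$, define the cap

$$Q_\sigma=\{\xi\in[-1,1]^\ell:\ \xi\cdot\sigma>3\ell/4\}.$$

The caps are disjoint, since $\xi\cdot(\sigma+\sigma')\le\|\sigma+\sigma'\|_1\le3\ell/2$ for distinct codewords. By Hoeffding's inequality, together they occupy at most a $qe^{-9\ell/32}\le1/2$ fraction of the cube.

Fix $\sigma_0\in\mathcal C$. Let $f_1,\dots,f_K:\mathcal C\to\mathcal C$ be independent uniformly random functions, and put $\sigma_t=f_t(\sigma_{t-1})$. Set $\eta=32^{-K-1}$.

The coordinates of a classifier $w$ consist of a scalar $o$ and vectors $v_t,s_{t,j}\in\mathbb R^\ell$, for $t\le K$ and $j\le\ell$. There are $1+K(\ell+\ell^2)\le d$ of them, and any remaining coordinates are unused. Define the following linear functions of $w$:

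$$v_0=o\,\sigma_0,\qquad a^\pm_{t,j}=\frac{o\pm v_{t,j}}2,\qquad s^+_{t,j}=s_{t,j},\qquad s^-_{t,j}=v_{t-1}-s_{t,j}.$$

We specify an example $z$ by its linear form $w\mapsto w\cdot z$. There are two kinds of clusters.

- **Point masses.** These are the form $o$ and, for all $t,j,i$ and $\tau\in\{\pm\}$, the two forms
$$a^\tau_{t,j}+\eta o\pm(s^\tau_{t,j})_i. \tag{7}$$
- **Hidden clusters.** For all $t,j,\tau$, this is the random form
$$\tfrac{13\ell}{16}\,a^\tau_{t,j}+\eta o-\xi\cdot s^\tau_{t,j}. \tag{8}$$
Here $\xi$ is uniform on the cube with the caps $\{Q_\sigma:f_t(\sigma)_j=\tau\}$ removed.

The set on which $\xi$ is uniform is convex, so each hidden cluster is log-concave. There are

$$r'=1+K(4\ell^2+2\ell)\le5K\ell^2\le\min\{r,m\}$$

clusters, and we give them equal weights. Labels can be fixed arbitrarily for each cluster by setting $x=yz$.

**Lemma 3.** *This mixture is separable. Every $w$ with $\operatorname{err}(w)<16^{-\ell}/r'$ satisfies $\operatorname{sign}(v_K)=\sigma_K$.*

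*Proof.* For separability, set $o=1$ and $v_t=\sigma_t$. Choose $s_{t,j}$ so that

$$(a^\tau_{t,j},s^\tau_{t,j})=\begin{cases}(1,\sigma_{t-1})&\text{if }\tau=\sigma_{t,j},\\(0,0)&\text{otherwise.}\end{cases}$$

All forms (7) are positive. In the first case, the cap $Q_{\sigma_{t-1}}$ has been removed, so $\xi\cdot\sigma_{t-1}\le3\ell/4$ and (8) is positive. In the second case, (8) equals $\eta$.

Now let $w$ have error below $16^{-\ell}/r'$. It has positive margin on every point mass, so we may rescale it to have $o=1$. Put $\varepsilon_t=\|v_t-\sigma_t\|_\infty$, so that $\varepsilon_0=0$.

Fix $t,j$ and take $\tau=-\sigma_{t,j}$. Abbreviate $a=a^\tau_{t,j}$, $s=s^\tau_{t,j}$ and $\sigma=\sigma_{t-1}$. The forms (7), for both values of the superscript, give

$$|s_i|<a+\eta,\qquad|v_{t-1,i}-s_i|<1-a+\eta.$$

It follows that $a>-\eta$ and $a-\varepsilon_{t-1}-\eta<\sigma_is_i<a+\eta$. Hence

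$$\|s-a\sigma\|_\infty\le\varepsilon_{t-1}+\eta. \tag{9}$$

Since $f_t(\sigma)_j\ne\tau$ and the caps are disjoint, all of $Q_\sigma$ remains in the hidden cluster $(t,j,\tau)$. This cap contains the box $\{\xi:7/8<\sigma_i\xi_i\le1\text{ for all }i\}$, which has probability at least $16^{-\ell}$ within the cluster. Some $\xi$ in the box therefore makes (8) positive. If $a>0$, then (9) gives

$$\tfrac{13\ell}{16}a+\eta>\xi\cdot s\ge\tfrac{7\ell}8a-\ell(\varepsilon_{t-1}+\eta).$$

Together with $a>-\eta$, this shows that $|a|\le16\varepsilon_{t-1}+32\eta$.

Because $|v_{t,j}-\sigma_{t,j}|=2|a|$, we obtain $\varepsilon_t\le32\varepsilon_{t-1}+64\eta$. Thus $\varepsilon_t+3\eta\le32(\varepsilon_{t-1}+3\eta)$, and $\varepsilon_K\le3\eta\,32^K<1$. ∎

### D.2 Following the Chain

**Lemma 4.** *Suppose player $t$ knows $f_t$. In each round, all $K$ players simultaneously publish $b$ bits, which depend on their own functions, the earlier messages and public randomness. After $K-1$ rounds, an observer can guess $\sigma_K$ with probability at most $1/q+K\sqrt{Kb/q}$.*

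*Proof.* Fix the public randomness. Let player $t$ also publish $\sigma_t$ in round $t$, which can only help the observer. Write $\Pi_t$ for the transcript after $t$ rounds.

Conditioning on a transcript imposes a separate condition on each player's function. The functions therefore remain independent given $\Pi_t$. Let $\mathsf u$ be the uniform law on $\mathcal C$, and define

$$\delta_t=\mathbb E\,\operatorname{TV}\big(\operatorname{Law}(\sigma_{t+1}\mid\Pi_t),\mathsf u\big),\qquad\delta_0=0.$$

For $1\le t<K$, let $Y$ consist of $\Pi_{t-1}$ and the round-$t$ message of player $t+1$. Put

$$g_Y(\sigma)=\operatorname{TV}\big(\operatorname{Law}(f_{t+1}(\sigma)\mid Y),\mathsf u\big)\in[0,1].$$

The other messages of round $t$ give no further information about $f_{t+1}$, so $\delta_t=\mathbb E\,g_Y(\sigma_t)$. Given $\Pi_{t-1}$, the variables $\sigma_t$ and $Y$ are independent. Hence

$$\delta_t\le\delta_{t-1}+\frac1q\sum_{\sigma\in\mathcal C}\mathbb E\,g_Y(\sigma)\le\delta_{t-1}+\sqrt{\frac{I(f_{t+1};Y)}{2q}}.$$

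The second inequality uses the inequalities of Pinsker and Jensen. It also uses $\sum_\sigma I(f_{t+1}(\sigma);Y)\le I(f_{t+1};Y)$, which holds because the values of $f_{t+1}$ are independent.

By the chain rule and conditional independence, only the messages of player $t+1$ contribute to this mutual information. It is therefore at most $tb\ln2$. Summing over $t$ gives $\delta_{K-1}\le K\sqrt{Kb/q}$, and any guess succeeds with probability at most $1/q+\delta_{K-1}$. ∎

### D.3 Simulating the Selections

*Proof of Theorem 3.* The following variables are independent of $f_1,\dots,f_K$, and we make them public:

- the learner's random choices;
- the cluster of each pool index $i$;
- for each $i$, a sequence of independent uniform candidates in $[-1,1]^\ell$.

If $i$ belongs to a hidden cluster, its example is given by the first candidate outside the removed caps. This produces the correct pool distribution.

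In the simulation, we keep only $m+10$ candidates and use the last one if none is accepted. Each candidate is accepted with probability at least $1/2$. The simulated pool therefore differs from the true pool with probability at most $n2^{-m-10}\le2^{-10}$.

Player $t$ knows all examples in the hidden clusters $(t,j,\tau)$, and the point masses are public. To simulate a selection, each player publishes, for each score, its own highest-scoring examples up to that score's quota. An example is named by its pool index and candidate number. Including a blank symbol, there are at most $n(m+10)+1\le2^{3m}$ names.

Each player also publishes its contributions to the $m$ pool sums, using at most $2m+2\le3m$ bits for each. These messages determine the learner's entire response. One selection is thus simulated by one round with $b=6m^2$.

The observer guesses $\operatorname{sign}(v_K)$ from the learner's output. By Lemmas 3 and 4, and since $K\le m$ and $q\ge m^6$,

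$$\Pr\big(\operatorname{err}(w)<16^{-\ell}/r'\big)\le\frac1q+\sqrt{\frac6m}+2^{-10}<0.1.$$

This probability is an average over $f_1,\dots,f_K$, so the same bound holds for some fixed choice of the functions. Finally, $r'16^\ell\le16\,m^{1+48\ln16}<m^{135}$. ∎

## E Proofs for the Corollaries

*Proof of Corollary 1.* For each example, draw a class $c\ne y$ uniformly and set $z=x\otimes(e_y-e_c)\in\mathbb R^{dC}$. Then $W\cdot z=(W_y-W_c)\cdot x$, and the law of $z$ is a separable $r(C-1)$-cluster distribution. A union bound over $c$ shows that the multiclass error is at most $(C-1)\Pr(W\cdot z\le0)$. Apply Theorem 2. ∎

*Proof of Corollary 2.* The lower bound is Theorem 3, since $n\le2^m$ for large $m$.

For the upper bound, take $M=\lfloor m^{1/4}\rfloor$, so that $L\le5A$ for large $m$. If $r\le d$, Theorem 2 uses $O(A^2r)$ selections of size $O(A^2m^{11/12})\le m$. Its error is $O(A^3m^{-A-1}\ln m)\le m^{-A}$.

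If $r>d$, run Reselect on the whole pool with $V=\mathbb R^d$, subset size $2Md^2\le m$, and $2dL+1$ rounds. By Lemmas 1 and 2 and Markov's inequality, with probability at least $0.98$ the output of largest norm is the full-data SVM and has error at most $100d/(n+1)\le m^{-A}$. ∎
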